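# Finite Elasticity of Combinatory Categorial Grammars is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In (Kanazawa, 1998) classical categorial grammars with at most $k$ types per symbol were proved learnable from strings, in the sense of (Gold, 1967), by showing that their languages have *finite elasticity*. It was left open for which collections of combinatory rules this remains true. Sufficient conditions were proposed in (Costa Florêncio, 2001), where the rules are required to be *conservative*, and in (Moreau, 2005). At the other extreme, learnability is lost when the whole Lambek calculus is available (Foret and Le Nir, 2002), even without associativity (Béchet and Foret, 2003).

This paper settles the general problem negatively. Whether a finite collection of combinators gives finite elasticity is $\Pi^1_1$-complete (Theorem 19), so no decidable or even arithmetical condition on rules characterizes it. This holds for strings and for structures, for every $k\ge1$, and for every alphabet with at least two symbols. It holds even if the collection contains application and all its rules are conservative, provable in the Lambek calculus, and free of category restrictions.

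For the same collections we show that learnability from strings is undecidable, that it does not imply finite elasticity, and that no computable ordinal bounds the mind changes it requires. The construction also refutes Theorem 14 of (Costa Florêncio, 2001), according to which conservative rules always give finite elasticity.

Recurrence as a source of high undecidability is taken from (Harel, 1986), and our automata resemble the infinite correspondence problem of (Finkel, 2011). The complexity of learnability for arbitrary r.e. families was determined in (Beros, 2014). The new difficulty here is that we choose only the rules, while the class contains *every* lexicon, including those in which application interferes with the intended simulation. This is dealt with in Section 4.3.

## 2 Finite elasticity

A class of languages is *learnable* if some function from finite sequences of sentences to grammars converges, on every enumeration of a language in the class, to a grammar for that language. It is *effectively* learnable if this function can be chosen computable.

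**Definition 1** (Wright, 1989; Motoki et al., 1991) *A class $\mathcal L$ has infinite elasticity if there are sentences $s_0,s_1,\dots$ and languages $L_0,L_1,\dots\in\mathcal L$ such that each $L_n$ contains $s_0,\dots,s_{n-1}$ but not $s_n$. Otherwise it has finite elasticity.*

In particular, an infinite strictly ascending chain of languages gives infinite elasticity. We need the following known results.

**Theorem 2** *Let $\mathcal L=\{L_0,L_1,\dots\}$ have uniformly decidable membership.*

1. (Angluin, 1980) *$\mathcal L$ is effectively learnable if and only if there is a uniformly r.e. family of finite sets $F_i\subseteq L_i$ such that $F_i\subseteq L_j\subseteq L_i$ implies $L_j=L_i$.*
2. (Wright, 1989) *If $\mathcal L$ has finite elasticity, it is effectively learnable.*
3. (Gold, 1967; see Kanazawa, 1998) *If $\mathcal L$ contains an infinite strictly ascending chain together with its union, it is not learnable.*

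**Theorem 3** (Kanazawa, 1998) *Let $\sim$ relate each sentence $s$ to finitely many sentences $u$. If $\mathcal M$ has finite elasticity, so does the class of all languages $\{s\mid s\sim u\text{ for some }u\in M\}$ with $M\in\mathcal M$.*

From (Rogers, 1967) we take three facts. There is a uniformly decidable sequence of trees $\mathcal T_e\subseteq\mathbb N^*$ such that $\mathrm{WF}=\{e\mid\mathcal T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete, and hence not arithmetical. The ranks of decidable well-founded trees are unbounded in the computable ordinals. The set of programs that halt on all inputs is $\Pi^0_2$-complete.

## 3 Classical Categorial Grammar

Types are built from primitive types, among them the distinguished type $t$, by forming *forward* types $A/B$ and *backward* types $B\backslash A$. In both cases $A$ is the *range*, written $\mathrm{rg}$, and $B$ is the *domain*, written $\mathrm{dm}$. We write $A/B/C$ for $(A/B)/C$. The *degree* of a type is its number of slashes.

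A grammar assigns finitely many types, its *lexical* types, to the symbols of a finite alphabet $\Sigma$. It is *$k$-valued* if no symbol receives more than $k$, and *rigid* if it is 1-valued. Classical grammars combine types by the two *application* rules
$$X/Y,\ Y\Rightarrow X\qquad\qquad Y,\ Y\backslash X\Rightarrow X .$$

*Provable* will mean provable in the product-free calculus of (Lambek, 1958). This calculus has identity, application and cut. For nonempty $\Delta$ it also infers $\Delta\Rightarrow A/B$ from $\Delta,B\Rightarrow A$, and $\Delta\Rightarrow B\backslash A$ from $B,\Delta\Rightarrow A$.

## 4 Combinatory Categorial Grammar

A *combinatory rule* is a schema $F,H\Rightarrow Q$ or $H,F\Rightarrow Q$ over types with variables. We call $F$ its *functor*, $H$ its *argument* and $Q$ its *result*.

Let $R$ be a finite set of rules. A *derivation* in a grammar $G$ is a binary tree of instances of these rules, whose leaves are symbols paired with types that $G$ assigns to them. Its *structure* retains only the symbols and the rule names. The structures of derivations of $t$ form the language $\mathrm{FL}_R(G)$, and their yields form $\mathrm L_R(G)$. As $G$ ranges over the $k$-valued grammars over $\Sigma$, we obtain the classes $\mathcal{FL}_k(R,\Sigma)$ and $\mathcal L_k(R,\Sigma)$. Membership is uniformly decidable, by unification.

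**Definition 4** *A rule is pure if*

1. *it is provable;*
2. *it contains no primitive types, and each of its variables occurs in it exactly twice;*
3. *its result has lower degree than its functor, and contains only variables of the functor.*

*A pure system is a finite set of pure rules that includes both application rules.*

Condition 2 excludes restrictions to particular categories: the rule demands no identities beyond those made by the axioms of its proof. Condition 3 is conservativity in the sense of (Costa Florêncio, 2001). Together they make the degree drop in every *instance* of the rule. A grammar under a pure system therefore derives only finitely many types, and its string language is context-free.

### 4.1 Compiling automata into combinatory rules

**Definition 5** *A reader $\mathcal A$ has states $0,\dots,N$, a finite alphabet $\Gamma$ of integers $\ge N$, and finitely many transitions $(q,y,v,q')$, where $y\in\Gamma$, $v\in\Gamma^*$, and $q'\le q$ if $v$ is empty. Such a transition goes from $q$ to $q'$, reading $y$ on a first tape and $v$ on a second.*

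*A pair $(u,v)$ is accepted from $q$ if $u=u'yy'$ with $y,y'\in\Gamma$, and some path from $q$ to $0$, possibly empty, reads $(u',v)$. The reader is recurrent if there are a state $q$, words $u,v$ and an infinite word $\xi$ such that $(uw,vw)$ is accepted from $q$ for infinitely many prefixes $w$ of $\xi$.*

To code states and tape symbols, we associate a type with every nonempty list of types of even length:
$$\langle v_0,v_1\rangle=v_0\backslash v_1,\qquad\qquad\langle\bar v,x,y\rangle=(x/\langle\bar v\rangle)\backslash y .$$

**Lemma 6** *The following are provable, for $\bar w$ of odd length and $\bar z$ of even length:*

1. $\langle\bar v\rangle\Rightarrow\langle\bar v,x,x\rangle$,
2. $\langle\bar w,x,x,y\rangle\Rightarrow\langle\bar w,y\rangle$,
3. $\langle\bar w,x\rangle,\ \langle x,\bar z,y\rangle\Rightarrow\langle\bar w,\bar z,y\rangle$.

**Proof:** Part 1 is type raising. Write $\langle\bar w,y\rangle=W(\bar w)\backslash y$, so that $W(x)=x$ and $W(\bar w,z,z')=z'/(W(\bar w)\backslash z)$. Type raising gives $W(\bar w)\Rightarrow W(\bar w,x,x)$, whence part 2.

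For part 3 it suffices to prove $W(\bar w,\bar z),\langle\bar w,x\rangle\Rightarrow W(x,\bar z)$. For empty $\bar z$ this is application. The induction step holds because $V,B\Rightarrow V'$ implies $z'/(V\backslash z),B\Rightarrow z'/(V'\backslash z)$. $\square$

A *cell* with *tag* $n$ is a type $C=\langle v_0,\dots,v_{2n+1}\rangle$ in which $v_0$ is backward. The domain of a cell is backward exactly when its tag is $0$, so by induction a cell determines its tag and its *entries* $v_i$. We use the following terms.

- $\mathrm{fst}\,C=v_0$ and $\mathrm{lst}\,C=v_{2n+1}$.
- The *core* of $C$ is the cell $\langle v_0,v_1\rangle$.
- The *joints* of $C$ are the pairs $(v_{2i-1},v_{2i})$ for $1\le i\le n$. A joint is *closed* if its members are equal.
- $C$ is *raised* if $v_{2i}=v_{2i+1}$ for $1\le i\le n$.

A *frame* is a type
$$[U,U';Y,X;C]\;=\;\bigl(U/(Y\backslash(X/C))\bigr)\backslash U'$$
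in which $C$ is a cell. Its components $Y$ and $X$ will hold the first and second tape, and $C$ will hold the state.

In the rules below, cells are as general as possible. First entries have the form $p\backslash p'$ with variables $p,p'$. Apart from the identifications stated, all other entries are variables and all variables are distinct.

**Definition 7** *The set $R_{\mathcal A}$ consists of application and the following rules.*

*For each transition $(q,y,x_1\cdots x_d,q')$ there is a step rule*
$$T/[U,U';\,Y/D,\;X/C_d/\cdots/C_1;\,C_0],\ \ H\ \Rightarrow\ T/[U,U';\,Y,\,X;\,C'].$$
*Here $D$ is a raised cell with tag $y$ and core $H$. The cells $C_0,\dots,C_d$ have tags $q,x_1,\dots,x_d$ and satisfy $\mathrm{lst}\,C_{j-1}=\mathrm{fst}\,C_j$. When their joints are listed from $C_0$ to $C_d$, all but the first $q'$ are closed. The cell $C'$ consists of $\mathrm{fst}\,C_0$, these first $q'$ joints, and $\mathrm{lst}\,C_d$.*

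*For all $y,y'\in\Gamma$ there is an exit rule*
$$T/[U,U;\,X/D'/D,\;X;\,H'],\ \ H\ \Rightarrow\ T,$$
*where $D,D'$ are raised cells with tags $y,y'$ and cores $H,H'$.*

Definition 5 ensures that $q+x_1+\dots+x_d\ge q'$, so there are enough joints.

**Proposition 8** *$R_{\mathcal A}$ is a pure system.*

**Proof:** Conditions 2 and 3 of Definition 4 hold by inspection.

For a step rule, Lemma 6.1 gives $H\Rightarrow D$. Lemma 6.3 followed by Lemma 6.2 gives $C_0,\dots,C_d\Rightarrow C'$. Hence
$$Y/D,\ H,\ Y\backslash(X/C'),\ C_0,\dots,C_d\Rightarrow X .$$
So $H,B'\Rightarrow B$ for $B'=Y\backslash(X/C')$ and $B=(Y/D)\backslash(X/C_d/\cdots/C_0)$. This yields $U/B,H\Rightarrow U/B'$, then $H,(U/B')\backslash U'\Rightarrow(U/B)\backslash U'$, and then the rule.

For an exit rule, $X/D'/D,H,H'\Rightarrow X$ gives $H\Rightarrow B$ for $B=(X/D'/D)\backslash(X/H')$. The rule follows since $B\Rightarrow(U/B)\backslash U$. $\square$

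Note that in each rule of $R_{\mathcal A}$ the functor determines both the argument and the result.

### 4.2 Recurrence gives infinite elasticity

Let $P=t\backslash t$, and let $K_n$ be the cell with tag $n$ all of whose entries are $P$. For a word $w=w_1\cdots w_m$ put $\widehat w=t/K_{w_m}/\cdots/K_{w_1}$. Let $G(q,u,v)$ be the rigid grammar
$$a\mapsto t/[t,t;\widehat u,\widehat v;K_q],\qquad\qquad b\mapsto K_0,$$
and let $L(q,u,v)$ be its string language under $R_{\mathcal A}$.

**Proposition 9** *We have*
$$L(q,u,v)=\{ab^{|u'|-1}\mid (u',v')\text{ is accepted from }q,\text{ and }u=u'z,\ v=v'z\text{ for some }z\}.$$
*If $w$ is a proper prefix of $w'$ and $(uw',vw')$ is accepted from $q$, then $L(q,uw,vw)\subsetneq L(q,uw',vw')$.*

**Proof:** Consider the types $t$, $K_0$ and all $t/[t,t;\widehat{u_1},\widehat{v_1};K_p]$. None is the domain of another, so application never combines them.

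All identities between entries of cells hold trivially. A step rule therefore applies exactly when its transition can be taken from $p$ on $(u_1,v_1)$, and its result records the new state and the unread words. An exit rule applies exactly when $p=0$ and $u_1=yy'v_1$. So no other types are derivable. Each step or exit consumes one $K_0$, which only $b$ provides. This proves the formula.

The inclusion follows from the formula. It is strict because only the larger language contains a string of length $|uw'|$. $\square$

**Example 10** Let $\mathcal A$ have the single state $0$, the single symbol $0$, and the single transition $(0,0,0,0)$. Then $R_{\mathcal A}$ adds two conservative rules to application, and $L(0,0^{n+1},0^{n-1})=\{ab,\dots,ab^n\}$ for $n\ge1$. The union of these languages is generated by $a\mapsto t/P$, $b\mapsto P$. So the rigid string languages are not learnable, and by Theorem 3 the rigid structure languages have infinite elasticity.

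This refutes Theorem 14 of (Costa Florêncio, 2001). The argument given there compiles each rigid grammar into a $k$-valued classical grammar. It needs one $k$ for the whole class, but the $k$ obtained depends on the grammar.

### 4.3 Non-recurrence gives finite elasticity

Throughout this subsection $\mathcal A$ is not recurrent and the rules are those of $R_{\mathcal A}$.

We will replace an infinite sequence of grammars by a single limit grammar. A *germ* is a sequence of types, two sequences being identified if they agree almost everywhere. The slashes act coordinatewise, and $t$ denotes the constant sequence. No germ is both forward and backward, and a germ that is either has a unique range and domain. Moreover,
$$\text{the germs }A,\ \mathrm{rg}\,A,\ \mathrm{rg}^2A,\dots\text{ are pairwise distinct, as far as they are defined.}\tag{1}$$
Cells, frames and derivations thus make sense for germs. Until the end of Proposition 15, "type" means germ, and $G$ is a fixed rigid grammar that assigns germs to finitely many symbols. Our aim is to show that only finitely many types occur in its derivations of $t$.

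For a frame $A=[U,U';Y,X;C_0]$ write, as far as these are defined,
$$Y_i=\mathrm{rg}^iY,\qquad X_j=\mathrm{rg}^jX,\qquad D_i=\mathrm{dm}\,Y_{i-1},\qquad C_j=\mathrm{dm}\,X_{j-1}\ \ (j\ge1),$$
and let $H_i$ be the core of $D_i$.

**Lemma 11** *Suppose $r\ge0$ consecutive steps lead from $T/A$ to $T/A'$. Then $D_1,\dots,D_r$ are raised cells, the arguments of the steps are $H_1,\dots,H_r$, and $A'=[U,U';Y_r,X_m;C']$ for some $m$ such that $C_1,\dots,C_m$ are cells. Furthermore:*

1. *$\mathrm{fst}\,C'=\mathrm{fst}\,C_0$, $\ \mathrm{lst}\,C'=\mathrm{lst}\,C_m$, and $\mathrm{lst}\,C_{j-1}=\mathrm{fst}\,C_j$ for $1\le j\le m$.*
2. *If $1\le j\le m$ and $C_j$ is raised, the range of its core is $\mathrm{lst}\,C_j$ or a member of a joint of $C'$.*
3. *Suppose an exit follows, and put $s=r+1$. Its argument is $H_s$, the cells $D_s$ and $D_{s+1}$ are raised, $U=U'$, $Y_{s+1}=X_m$, and $C'=H_{s+1}$. In particular $C'$ has no joints.*

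*In case 3 we call $(s,m)$ an exit point of $A$. Every frame has finitely many exit points.*

**Proof:** The initial assertions and part 1 follow from Definition 7 by induction on $r$, and part 3 is read off the exit rule. The same induction shows that every joint of $C_1,\dots,C_m$ is closed or is a joint of $C'$. In a raised cell, $v_1$ equals the first member of the first joint that is not closed, or equals the last entry if all joints are closed. This proves part 2.

Let $(s,n)$ be an exit point. From $Y_{s+1}=X_n$ and (1) we get
$$Y_i=X_j\ \text{ implies }\ j-i=n-s-1,\qquad\text{and}\qquad D_{s+1+i}=C_{n+i}\ \text{ for }i\ge1.\tag{2}$$
The tags of $D_1,\dots,D_{s+1}$ and of $C_1,\dots,C_n$ form a pair $(u,v)$ accepted from the tag of $C_0$. By (2), an exit point $(s',n')$ with $s'>s$ gives in the same way the pair $(uw,vw)$, where $w$ lists the tags of $D_{s+2},\dots,D_{s'+1}$. Infinitely many exit points would therefore make $\mathcal A$ recurrent. $\square$

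The *ray* of a lexical type $A$ is the sequence $A,\mathrm{rg}\,A,\mathrm{rg}^2A,\dots$, which may be infinite. Its members are *spine types*. A *predecessor* of $Q$ is a spine type with range $Q$. By (1), $Q$ has at most one predecessor on each ray.

A *junction* is a type with at least two predecessors. Each junction is the first common member of two rays, so there are finitely many. Lexical types, junctions and predecessors of junctions are called *special*. These too are finite in number.

A *block* is a nonempty chain of rule instances such that

- each result but the last is the functor of the next instance;
- all instances but the last are steps;
- the first functor, called the *base*, is a derivable spine type;
- all arguments are derivable.

The base and the arguments are its *premises*, and the last result is its *conclusion*. According to the last rule we speak of *application*, *exit* and *step blocks*. Steps preserve the range of the functor, so an application or exit block concludes with the range of its base.

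Cut a derivation at every node except the results of steps that are used as functors. By induction from the leaves, the pieces are blocks. Consequently every derivable type is a spine type, or is a forward type obtained by steps from a forward spine type with the same range. We write $h(Q)$ for the least height of a derivation of $Q$.

**Lemma 12** *Every type $Q$ is the conclusion of finitely many blocks. If $Q$ is a spine type that is not special, all these are application or exit blocks, based on the unique predecessor of $Q$.*

**Proof:** The base is a predecessor of $Q$ or of $\mathrm{rg}\,Q$. A block is determined by its base and its sequence of rules, so it suffices to bound the number $r$ of steps from a given base $T/A$, with $A$ a frame.

For exit blocks, use Lemma 11. In a step block $Q$ determines $Y_r$, and hence $r$ by (1). In an application block the last argument is a derivable frame with range $U'$. Being backward, it is one of the finitely many predecessors of $U'$, and again it determines $r$.

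For the second claim, a step block has a base different from $Q$ with the same range. If $Q$ is a spine type, this makes $Q$ a predecessor of a junction. $\square$

Regard each derivable backward type $V\backslash Q$ as an *edge* with source $V$ and target $Q$. An edge is a predecessor of its target, so this graph has finite in-degrees. An edge *leads to* a set $Z$ if it lies on a path ending in $Z$.

**Lemma 13** *Each of the following sets is finite:*

1. *the edges leading to a given finite set $Z$;*
2. *the edges lying on cycles;*
3. *the edges of the form $(U/B)\backslash U$.*

**Proof:** Call an edge $V\backslash Q$ *regular* if $Q$ is derivable and not special. By Lemma 12, every derivation of $Q$ then ends in $V,V\backslash Q\Rightarrow Q$. So $V$ is derivable and $h(V)<h(Q)$.

Only finitely many edges are irregular. This is clear for those with a special target. Suppose two edges with underivable targets lie on one ray. The first derivable type after the earlier edge comes no later than the other edge. It has an underivable predecessor, so it is special by Lemma 12. Hence each ray carries finitely many such edges.

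For part 1, let $Z'$ consist of $Z$ and the sources of the irregular edges. Each vertex on a path to $Z$ belongs to $Z'$ or has a path of regular edges to some derivable $Q\in Z'$. Such a path has length at most $h(Q)$, and in-degrees are finite.

Part 2 follows from part 1, since every cycle contains an irregular edge.

If $(U/B)\backslash U$ were regular, then $U/B$ would be derivable. So $U$ would have a forward as well as a backward predecessor, and would be special. This proves part 3. $\square$

A premise of a block is *optional* if it is not a premise of some other block with the same conclusion. The next lemma is the heart of the proof.

**Lemma 14** *Only finitely many types occur as optional premises.*

**Proof:** Say that $V$ and $W$ *meet* if $\mathrm{rg}^iV=\mathrm{rg}^jW$ for some $i,j$. By (1) there is then a least such pair $(i,j)$. Let $Z(V,W)$ be the finite set of entries of all cells among the types $\mathrm{dm}\,\mathrm{rg}^{i'}V$ with $i'\le i$ and $\mathrm{dm}\,\mathrm{rg}^{j'}W$ with $j'\le j$.

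Take two blocks with the same conclusion $Q$ and different sets of premises. We show that the premises they do not share lie in a fixed finite set. By Lemma 12 we may assume that $Q$ is not special. Then either both are step blocks, or neither is and they have the same base. In the latter case the base is $Q/A$ with $A$ a frame, since any other base starts at most one block.

*Case 1: two step blocks.* The base and $Q$ determine the premises, so the bases differ. They are therefore predecessors of a junction, which leaves finitely many pairs of bases. Their first tapes $Y$ and $\tilde Y$ meet, both blocks reduce them to the same remainder, and from the first meeting on they call for the same arguments. So the unshared arguments are edges with target in $Z(Y,\tilde Y)$.

*Case 2: two application blocks.* The base and the last argument determine the premises, so the last arguments differ. Both are predecessors of $U'$ and hence special, which leaves finitely many pairs. Let their first tapes be $Y_r$ and $Y_{r'}$ with $r\le r'$. The remaining unshared premises are among $H_{r+1},\dots,H_{r'}$, which are edges with target in $Z(Y_r,Y_{r'})$.

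*Case 3: two exit blocks,* with exit points $(s,n)$ and $(s',n')$, where $s<s'$. The unshared premises are among $H_{s+1},\dots,H_{s'}$. Lemma 11 for the first block gives
$$H_{s+1}=\mathrm{fst}\,C_0\backslash\mathrm{lst}\,C_n .$$
For $1\le i\le s'-s=n'-n$, the cell $D_{s+1+i}=C_{n+i}$ is raised. Lemma 11 for the second block therefore gives
$$H_{s+1+i}=\mathrm{lst}\,C_{n+i-1}\backslash\mathrm{lst}\,C_{n+i}.$$
So $H_{s+1},\dots,H_{s'}$ form a path from $\mathrm{fst}\,C_0$ to $\mathrm{fst}\,H_{s'+1}$. By the second exit, $\mathrm{fst}\,H_{s'+1}=\mathrm{fst}\,C_0$. The path is a cycle, and Lemma 13.2 applies.

*Case 4: an exit block and an application block.* Let $(s,n)$ be the exit point, and let the application block have $r$ steps. The exit forces $U=U'$, so the last argument of the application block is an edge
$$A'=[U,U;Y_r,X_m;C'].$$
By Lemma 13.3 there are finitely many possibilities for $A'$.

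Put $\delta=n-s-1$. Since $Y_{s+1}=X_n$, the types $Y_r$ and $X_m$ meet. By (2) they first do so at some $Y_p=X_{p+\delta}$, with $p\ge r$ and $p+\delta\ge m$. Let $Z$ consist of $Z(Y_r,X_m)$ and the entries of $C'$. This finite set depends only on $A'$. By Lemma 13.1 it suffices to show that every unshared $H_i$ leads to $Z$.

Suppose first that $r<i\le s$. If $i\le p$, the target of $H_i$ is in $Z$. For $p<i\le s+1$ the cell $D_i$ is raised and equals $C_{i+\delta}$, where $1\le i+\delta\le n$. By Lemma 11 for the exit block, $H_{p+1},\dots,H_s$ therefore form a path. It ends in
$$\mathrm{fst}\,D_{s+1}=\mathrm{fst}\,C_0=\mathrm{fst}\,C'\in Z .$$

Suppose next that $s<i\le r$, and put $j=i+\delta$. If $i=s+1$, the target of $H_i$ is $\mathrm{lst}\,C_j$, by Lemma 11 for the exit block. If $i>s+1$, then $H_i$ is the core of the raised cell $C_j$.

- If $j>m$, the target of $H_i$ is an entry of $C_j$ with $m<j\le p+\delta$, so it is in $Z$.
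- If $j\le m$, then by Lemma 11 for the application block the target is an entry of $C'$, and so in $Z$, or it is $\mathrm{lst}\,C_j$. For $j=m$ we have $\mathrm{lst}\,C_j=\mathrm{lst}\,C'\in Z$. For $j<m$ we have $\mathrm{lst}\,C_j=\mathrm{fst}\,C_{j+1}=\mathrm{fst}\,D_{i+1}$. This is in $Z$ if $i=r$, and is the source of $H_{i+1}$ if $i<r$.

By downward induction on $i$, each of these edges leads to $Z$. $\square$

**Proposition 15** *Only finitely many types occur in derivations of $t$ in $G$.*

**Proof:** Let $E$ consist of $t$, the optional premises, and the premises of blocks whose conclusion is lexical. It is finite by Lemmas 12 and 14.

Let $V\notin E$ be a premise of a block with conclusion $Q$. Then $Q$ is not lexical, and $V$ is also a premise of the last block of a least-height derivation of $Q$. So $h(V)<h(Q)$.

It follows that, in a derivation of $t$, the type at any cut node is reached from some $Q\in E$ by at most $h(Q)$ moves from the conclusion of a block to one of its premises. By Lemma 12 only finitely many types are reached in this way, and only finitely many blocks conclude with them. $\square$

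We now return to ordinary types.

**Proposition 16** *For all $k$ and $\Sigma$, the classes $\mathcal{FL}_k(R_{\mathcal A},\Sigma)$ and $\mathcal L_k(R_{\mathcal A},\Sigma)$ have finite elasticity.*

**Proof:** Suppose structures $s_n$ and rigid grammars $G_n$ witness infinite elasticity. A symbol $c$ occurring in some $s_i$ has a type $G_n(c)$ for almost all $n$. Let $G(c)$ be the germ of this sequence. For each $i$, the derivations of $s_i$ in the grammars $G_n$ with $n>i$ combine coordinatewise into a derivation of $t$ in $G$ with structure $s_i$.

By Proposition 15 all these derivations together use finitely many germs, and so finitely many rule instances. Choose a representative sequence for each germ. At every sufficiently large coordinate $n$, all these instances are correct, the leaves carry the types of $G_n$, and the roots carry $t$. For such $n$ the grammar $G_n$ generates every $s_i$, including $s_n$. This is a contradiction, so $\mathcal{FL}_1(R_{\mathcal A},\Sigma)$ has finite elasticity for every $\Sigma$.

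A $k$-valued grammar over $\Sigma$ is the projection of a rigid grammar over $\Sigma\times\{1,\dots,k\}$. Since the rules are binary and finite in number, each structure or string over $\Sigma$ comes from finitely many structures over the larger alphabet. Theorem 3 completes the proof. $\square$

Propositions 9 and 16, with Theorem 3, give the following for an arbitrary reader.

**Theorem 17** *Let $k\ge1$ and $|\Sigma|\ge2$. Each of the classes $\mathcal L_k(R_{\mathcal A},\Sigma)$ and $\mathcal{FL}_k(R_{\mathcal A},\Sigma)$ has finite elasticity if and only if $\mathcal A$ is not recurrent.*

### 4.4 The complexity of finite elasticity and learnability

A *machine* $M$ has $r\ge1$ counters and finitely many labels, some of them *marked*. Each of its finitely many instructions passes from a label $\ell$ to a label $\ell'$ while adding a constant $g\ge0$ to a counter, subtracting $1$ from a positive counter, or checking that a counter is zero. Machines may be nondeterministic, and *computations may start in any configuration*. Deterministic machines compute all partial recursive functions (Minsky, 1967).

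We identify a configuration with the word
$$\ell\ \mathtt i^{n_1}\mathtt o\cdots\mathtt i^{n_r}\mathtt o\ {\star}{\star}\#$$
and write $c\to c'$ for one move.

The reader $\mathcal A_M$ has the *hub* state $2$. Its *main part* has, for each instruction, a cycle from the hub to itself through fresh states. The cycle first reads $(\ell,\ell')$. For each counter it then has a loop $(\mathtt i,\mathtt i)$ followed by a transition $(\mathtt o,\mathtt o)$. It ends with $(\star,\star)$, $(\star,\star)$, $(\#,\#)$. The portion for the affected counter is modified as follows.

- To add $g$, replace $(\mathtt o,\mathtt o)$ by $(\mathtt o,\mathtt i^g\mathtt o)$.
- To subtract, insert a transition $(\mathtt i,\varepsilon)$ before $(\mathtt o,\mathtt o)$.
- To check for zero, omit the loop.

One round from hub to hub thus reads exactly the pairs $(c,c')$ with $c\to c'$.

The *side part* has the following transitions, where $v$ ranges over the $\#$-free words of length at most two:
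$$(2,\ell,v,1)\ \text{ for marked }\ell,\qquad(1,y,v,1)\ \text{ for }y\ne\star,\qquad(1,\star,v,0),\qquad(0,y,\varepsilon,0)\ \text{ for all }y.$$

Number the fresh states above $2$, decreasingly along each cycle, and rename the tape symbols as distinct integers larger than all states. Then Definition 5 is satisfied.

**Lemma 18**

1. *Let $c_0\to\dots\to c_j$ with $c_j$ marked, and let $z$ be $\#$-free with $|z|\le|c_j|$. Then $(c_0c_1\cdots c_jz,\ c_1\cdots c_jz)$ is accepted from the hub.*
2. *$\mathcal A_M$ is recurrent if and only if some infinite computation of $M$ visits marked labels infinitely often.*

**Proof:** For part 1, make $j$ rounds. Then use the side part to read $c_j$ through its first $\star$, while reading $z$ on the second tape. This is possible because $2(|c_j|-2)\ge|c_j|$. In state $0$, read all but the last two symbols of ${\star}\#z$.

The "if" half of part 2 follows, with $u=c_0$, $v=\varepsilon$ and $\xi=c_1c_2\cdots$.

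Conversely, let $q,u,v,\xi$ witness recurrence, and consider the corresponding paths on the tapes $u\xi$ and $v\xi$. In the side part, a path reads the second tape only until the next $\star$ on the first, and at most two symbols at a time. So the positions at which the side part is entered bound $|w|$. In particular $q\ge2$.

The main part reads $\#$ exactly when it enters the hub, and then on both tapes. The positions just mentioned are therefore determined by the number of such entries, and this number must be unbounded. If $q\ne2$, disregard both tapes through their first $\#$. The tapes then have the form
$$c_0c_1c_2\cdots\qquad\text{and}\qquad c'_0c'_1c'_2\cdots,$$
where $c_i\to c'_i$ for all $i$. Infinitely many $c_i$ are marked, because the side part is entered on a marked label.

Take one of the paths, entering the side part at $c_j$. Its word $uw$ extends at least to the end of $c_j$, whereas $vw$ stops before the $\#$ of $c'_j$. Both are followed by $\xi$. Comparing the two descriptions of what follows the first $\#$ in $\xi$, we get
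$$c'_{j+1}c'_{j+2}\cdots=c_{j+1+d}\,c_{j+2+d}\cdots\qquad\text{for some }d\ge1 .$$
So $c_i\to c_{i+d}$ for all $i>j$. Some residue class modulo $d$ contains infinitely many indices of marked configurations, and it gives the required computation. $\square$

**Theorem 19** *Let $k\ge1$ and $|\Sigma|\ge2$. The problem whether $\mathcal L_k(R,\Sigma)$ has finite elasticity, given a finite set $R$ of combinatory rules, is $\Pi^1_1$-complete. The same holds for $\mathcal{FL}_k(R,\Sigma)$.*

*More precisely, there are a fixed pure system $R_*$ and a computable sequence of pure rules $\rho_e$, independent of $k$ and $\Sigma$, such that under $R_*\cup\{\rho_e\}$ either class has finite elasticity if and only if $e\in\mathrm{WF}$.*

**Proof:** Infinite elasticity asserts the existence of an infinite sequence all of whose initial segments satisfy a decidable condition. So finite elasticity is $\Pi^1_1$.

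Code $\mathbb N^*$ by $\mathbb N$, computably and bijectively. The machine $M_e$ has a single marked label, at which its first counter is taken to hold a sequence $\tau$. It leaves this label, clears all other counters, adds $e$ to the second in one instruction, and increments the third an arbitrary number $n$ of times. A deterministic subroutine, the same for all $e$, then decides whether $\tau n\in\mathcal T_e$. If so, the machine replaces $\tau$ by $\tau n$ and returns to the marked label. Otherwise it stops.

Whatever the starting configuration, successive returns to the marked label follow a branch of $\mathcal T_e$, and every branch can be followed. By Lemma 18, $\mathcal A_{M_e}$ is recurrent exactly when $e\notin\mathrm{WF}$.

Only one transition of this reader depends on $e$, namely the one reading $(\mathtt o,\mathtt i^e\mathtt o)$. Let $\rho_e$ be its step rule, and let $R_*$ consist of the other rules. Proposition 8 and Theorem 17 give the result. $\square$

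**Theorem 20** *Let $k\ge1$ and $|\Sigma|\ge2$. The problem whether $\mathcal L_k(R,\Sigma)$ is learnable, given a pure system $R$, is $\Pi^0_2$-hard. The same holds for effective learnability.*

**Proof:** We use a restarting device familiar from mortality problems; compare (Kurtz and Simon, 2007). Let $N$ be a deterministic machine that adds at most $1$ per instruction. We build a machine $M$ of the same kind, with all labels marked and four extra counters $x,y,f,f'$.

Before each instruction of $N$, the machine $M$ moves one unit from $f$ to $f'$. If $f$ is zero it *restarts* instead. That is, it empties $f'$ into $f$, adds $1$ to $f$, clears $y$ and the counters of $N$, copies $x$ to the input counter by way of $y$, and goes to the initial label of $N$. When $N$ halts, $M$ stops.

The restart routine terminates from each of its configurations, so an infinite computation restarts infinitely often. From the first complete restart on, it runs $N$ on one fixed input with ever larger allowances. Hence $M$ has an infinite computation exactly when $N$ diverges on some input.

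Let $R=R_{\mathcal A_M}$. If $N$ halts on all inputs, the class is effectively learnable by Lemma 18 and Theorems 17 and 2.2.

Otherwise let $c_0\to c_1\to\cdots$ be an infinite computation, and put $n=|c_0|-1$. Since $|c_{j+1}|\le|c_j|+1$, Lemma 18.1 shows that $(c_0w,w)$ is accepted from the hub for *every* prefix $w$ of $c_1c_2\cdots$. By Proposition 9,
$$L(2,c_0w,w)=\{ab^i\mid n\le i\le n+|w|\}.$$
The union of this chain is generated by the rigid grammar $a\mapsto t/P/\cdots/P$, with $n$ copies of $P$, and $b\mapsto P$. Only application can be used in that grammar, since $P=t\backslash t$ is not a frame. By Theorem 2.3 the class is not learnable. $\square$

Theorem 19 also shows that finite elasticity is not necessary for learnability, even when learnability is demanded for all $k$ and all alphabets.

**Corollary 21** *There is a pure system $R$ such that every class $\mathcal L_k(R,\Sigma)$ is effectively learnable, although $\mathcal L_1(R,\{a,b\})$ has infinite elasticity.*

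**Proof:** Let $S$ be the set of $e$ for which all classes $\mathcal L_k(R_*\cup\{\rho_e\},\Sigma)$ are effectively learnable. It is arithmetical by Theorem 2.1, and contains $\mathrm{WF}$ by Theorem 2.2. As $\mathrm{WF}$ is not arithmetical, some $e$ lies in $S\setminus\mathrm{WF}$. $\square$

A learner has *mind change bound* $\alpha$ if it can maintain an ordinal counter that starts at $\alpha$, never increases, and decreases whenever the conjecture changes (Freivalds and Smith, 1993).

**Corollary 22** *For every computable ordinal $\alpha$ there is a pure system $R$ such that all classes $\mathcal L_k(R,\Sigma)$ have finite elasticity, but no learner of $\mathcal L_1(R,\{a,b\})$ has mind change bound $\alpha$.*

**Proof:** Apply the construction of Theorem 19 to a decidable well-founded tree of rank greater than $\alpha$. Fix a marked configuration $c_0$ holding the root. For each node $\tau$ choose a computation $c_0\to\dots\to c_j$ ending in a marked configuration holding $\tau$, and extending the computation chosen for its parent. Put $L_\tau=L(2,c_0\cdots c_j,c_1\cdots c_j)$. By Lemma 18.1 and Proposition 9, $L_\tau\subsetneq L_{\tau'}$ for each child $\tau'$ of $\tau$.

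Suppose a learner of the class conjectures $L_\tau$ on data from $L_\tau$. For any child $\tau'$, these data can be extended within $L_{\tau'}$ until it conjectures $L_{\tau'}$, which lowers the counter. By induction on rank, its counter was therefore at least the rank of $\tau$. At the root this exceeds $\alpha$. $\square$

## 5 Concluding Remarks

Between classical categorial grammar and the Lambek calculus, the boundary of finite elasticity is as complex as its definition allows. Every arithmetical sufficient condition on combinatory rules misses some pure system with finite elasticity, and every arithmetical necessary condition admits one without it. The cause is not generative power, since all the string languages involved are context-free.

The rules constructed here are not linguistically motivated, and the results leave room for decidable criteria within particular families of rules. The exact complexity of effective learnability is also left open: for fixed $k$ and $\Sigma$ it is $\Pi^0_2$-hard by Theorem 20, and lies in $\Sigma^0_4$ by (Beros, 2014, Theorem 3.1).
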